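# Sharp Variance and Bias Bounds for Batch Size Selection in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph neural network (GNN) is trained on sampled nodes, the batch size $m$ controls both the cost of a step and the error of its gradient. Hu et al. (2021) studied this trade-off through a lower bound on the pseudo precision rate of a linear proxy for the gradient, assuming $m>n\log n/d_{\min}$. We give a two-sided estimate for their proxy, with the exact leading constant and no assumption on the degrees. We then analyze the gradient itself. For smooth mean-aggregation networks, we determine its worst-case variance and bias on every graph and at every batch size, under both layer-wise and graph-wise sampling. The upper and lower bounds match up to a polynomial in the depth. On $d$-regular graphs, the worst-case pseudo precision rate has the same order for all $m\le n/2$. The scale $n/d$ governs the bias, and squared bias balances variance only at $(n/d)^2$. On irregular graphs, the average degree must be replaced by a truncated harmonic mean.

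## 1 Introduction

Training a GNN on a large graph usually requires mini-batches. A mini-batch has two roles: it selects the labels that enter the loss, and it selects the neighbors that enter each aggregation. Because of the second role, the per-node gradients are dependent and their average is biased. The usual rules for choosing a batch size therefore do not apply.

Hu et al. (2021) proposed the batch size $n/\bar d$, where $n$ is the number of nodes and $\bar d$ is the average degree. Their main result (their Proposition 4.1) concerns a linear estimator $\xi$ built from two independently sampled layers. It bounds the *pseudo precision rate* $\rho=(\text{cost}\times\text{variance})^{-1}$ by
$$\rho(\xi)\ge \big(\phi\,(1+\delta(m))\big)^{-1},$$
where $\phi$ does not depend on $m$ and $\delta(m)$ is proportional to $1/m$. The bound is one-sided, and its hypothesis $m>n\log n/d_{\min}$ excludes the proposed batch size. It does not cover nonlinear layers, greater depth, a sample shared between layers, or bias.

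In this work, we remove these restrictions. Proposition 4.1 gives a two-sided estimate for the same $\xi$ at every batch size. It also corrects the explicit $\phi$ in the earlier proof, which can underestimate the variance by a factor of order $\sqrt n$. Our main result, Proposition 4.2, replaces $\xi$ by the actual gradient $\hat g$ of an $L$-layer network. If $g$ is the full-graph gradient, then up to a polynomial in $L$,
$$\sup_{\text{networks}}\mathbf E\|\hat g-g\|^2\ \asymp\ \Big(1-\frac mn\Big)\frac{\kappa(m)}m+\Bigg(\frac1n\sum_v\min\Big\{1,\frac{n-m}{m\,d_v}\Big\}\Bigg)^2 .$$
The two terms are the variance and the squared bias. The number $\kappa(m)$ can be computed with $L$ sparse matrix-vector products. The lower bound holds on each individual graph.

## 2 Related Work

The main sampling schemes for GNNs are node-wise (Hamilton et al., 2017), layer-wise (Chen et al., 2018; Zou et al., 2019) and graph-wise (Zeng et al., 2020). Their analyses mostly concern a single aggregation. Cong et al. (2020) split the gradient error into an embedding term and a mini-batch term. Chen & Luss (2018) showed that layer-wise gradients are consistent, and analyzed SGD under an assumed rate of consistency. Sato et al. (2019) proved gradient approximation guarantees for node-wise sampling, in which different nodes sample independently. Liu et al. (2026) studied the effect of batch size and fan-out on training.

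Besides Hu et al. (2021), the closest work is that of Wang et al. (2026). They bound from above the gradient variance of a multi-layer mean-aggregation model on a uniform induced subgraph of fixed size. Their bound uses a single-swap inequality and an average squared node influence. Our variance proof starts from the same kind of inequality, for Bernoulli samples. We then evaluate the influences explicitly in terms of the graph, prove a matching lower bound, and determine the bias.

Several tools come from elsewhere. Linearization of ratio estimators is classical (Särndal et al., 1992). The splicing of two independent runs in Section A.3 is adapted from Benjamini et al. (2005). Lemma A.4 is a version of the multistep friendship paradox (Kramer et al., 2016). A bias inversely proportional to the inner sample size is familiar from nested Monte Carlo with independent inner samples (Rainforth et al., 2018). Here the inner samples overlap, may be empty, and may be reused in every layer.

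## 3 Preliminaries

Throughout, $G=(V,E)$ is a simple undirected graph on $n$ nodes, none of them isolated. Node $v$ has neighborhood $N(v)$ and degree $d_v$. The batch size is a real number $1\le m<n$, and we put $q=m/n$ and $\lambda_v=qd_v$. We write $\operatorname{Avg}$ for an arithmetic mean, with the empty mean equal to $0$. Vector norms are Euclidean, and $\operatorname{Var}Z=\mathbf E\|Z-\mathbf EZ\|^2$.

The depth is $L\ge1$, and $T=L+1$. The letter $C$ denotes absolute constants. We write $A\lesssim B$ if $A\le CT^CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. **Hidden factors are thus polynomial in the depth and depend on nothing else.**

### 3.1 Graph Neural Network Models

We number the layers from the output. To treat the average over labels as one more aggregation, we introduce a formal root $o$ with $N(o)=V$ and $d_o=n$. Given sets $S_0,\dots,S_L\subseteq V$ and a parameter vector $\theta$, put $z^L_u=0$ and
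$$z_v^{j-1}=\operatorname*{Avg}_{u\in N(v)\cap S_j}f^j_{vu}(\theta,z_u^j),\qquad j=L,\dots,0. \tag{1}$$
Here $v\in V$ if $j\ge1$, and $v=o$ if $j=0$. The maps $f^j_{vu}$ contain the features and labels. In particular, $f^0_{ov}$ is the scalar loss at $v$. The mini-batch gradient is $\hat g=\nabla_\theta z_o^{-1}$, and $g$ is its value when all $S_j=V$.

A GCN with random walk normalization is obtained by taking $f^L_{vu}=x_uW^L$ and $f^j_{vu}=\sigma(z)W^j$ for $1\le j<L$.

**Definition 3.1** *A network is admissible if each $f=f^j_{vu}$ is $C^3$ and, at the current $\theta$,*
$$\|\partial_\theta^a\partial_z^bf(\theta,z)\|\le1\qquad\text{for all }\|z\|\le1,\ a\in\{0,1\},\ 0\le b\le 3-a.$$
*Derivatives are measured in operator norm. The widths and the dimension of $\theta$ are arbitrary.*

### 3.2 Stochastic Training for GNN Models

Each $S_j$ contains each node independently with probability $q$, so that $\mathbf E|S_j|=m$.

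**Layer-wise sampling.** The sets $S_0,\dots,S_L$ are independent.

**Graph-wise sampling.** All the sets equal one set $S$. The network is then evaluated on the subgraph induced by $S$.

As in Hu et al. (2021), each sampled layer costs $m\bar d$. A batch therefore costs $c=Tm\bar d$, and an estimator $Z$ has pseudo precision rate $\rho(Z)=1/(c\operatorname{Var}Z)$.

## 4 Batch Size Selection: Theoretical Analysis

We first treat the linear proxy, then the gradient, and then derive guidelines. All proofs are in Appendix A.

### 4.1 Pseudo Precision Rate of the Two-Layer Estimator

**Definition 4.1** (Hu et al., 2021) *Given vector messages $y_{vu}$ for $u\in N(v)$, such as $y_{vu}=\tilde A_{vu}Wx_u$ with $\tilde A$ a normalized adjacency matrix, and independent sets $S_0,S_1$, let*
$$\xi=\operatorname*{Avg}_{v\in S_0}\chi_v,\qquad \chi_v=\operatorname*{Avg}_{u\in N(v)\cap S_1}y_{vu}.$$

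Its cost is $2m\bar d$. Let $\mu_v$ and $s_v^2$ be the means of $y_{vu}$ and $\|y_{vu}\|^2$ over $u\in N(v)$, and let $\bar\mu$ be the mean of the $\mu_v$. Define
$$t_u=\sum_{v\in N(u)}\frac{y_{vu}-\mu_v}{d_v},\qquad c_u=\sum_{v\in N(u)}\frac1{d_v},$$
$$\Phi=\frac1n\sum_v\big(\|\mu_v-\bar\mu\|^2+\|t_v\|^2\big),\qquad
\Gamma=\sum_v\sum_{u\in N(v)}(1+c_u)\frac{\|y_{vu}\|^2+s_v^2}{d_v^2}.$$

**Proposition 4.1** *For every graph, all messages and every $1\le m<n$,*
$$\Big|\sqrt{\operatorname{Var}\xi}-\sqrt{(1-q)\Phi/m}\Big|\le\frac{\sqrt{C(1-q)\Gamma}}m .$$
*If $\Phi>0$, put $\phi=2\bar d\,\Phi$ and $\delta(m)=C\Gamma/(m\Phi)$. Then*
$$(1-q)\,\phi\,\big(1-\sqrt{\delta(m)}\big)_+^2\ \le\ \frac1{\rho(\xi)}\ \le\ (1-q)\,\phi\,\big(1+\sqrt{\delta(m)}\big)^2 .$$

**Remark 4.1** In particular, $\rho(\xi)\ge(2\phi(1+\delta(m)))^{-1}$ with no hypothesis on the degrees or the messages. On a $d$-regular graph, $\Gamma=4\sum_{v,u}\|y_{vu}\|^2/d^2$, so the formula for $\delta$ agrees with that of Hu et al. up to a constant. Our $\phi$ differs from theirs, mainly because $t_u$ is centered. Section 5 shows that a change is necessary.

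### 4.2 Variance and Bias of the Gradient

Let $Q_{vu}=\min\{q,1/d_v\}$ for $u\in N(v)$, and $Q_{vu}=0$ otherwise. Let $\nu_0$ be the uniform distribution on $V$, and put $\nu_j=\nu_0Q^j$.

**Definition 4.2** *The collision number and the degree deficit are*
$$\kappa(m)=n\sum_{j=0}^L\|\nu_j\|^2,\qquad \eta(m)=\frac1n\sum_{v\in V}\beta_v,\qquad\text{where }\beta_v=\min\Big\{1,\frac{1-q}{qd_v}\Big\}.$$

For $m\ge n/d_{\min}$, the matrix $Q$ is the simple random walk kernel, and $\kappa$ does not depend on $m$.

Fix $G$, $L$ and a sampling scheme. Let $\mathsf V(m)$, $\mathsf B(m)$ and $\mathsf M(m)$ be the suprema, over admissible networks, of $\operatorname{Var}\hat g$, $\|\mathbf E\hat g-g\|$ and $\mathbf E\|\hat g-g\|^2$ respectively.

**Proposition 4.2 (main result)** *For every graph, every $L\ge1$ and every $1\le m<n$, under both layer-wise and graph-wise sampling,*
$$\mathsf V(m)\asymp\frac{(1-q)\kappa(m)}m,\qquad \mathsf B(m)\asymp\eta(m),\qquad \mathsf M(m)\asymp\frac{(1-q)\kappa(m)}m+\eta(m)^2.$$
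*The lower bounds hold already for networks of width one. The bias lower bound holds for a linear model with squared loss, at a global minimum of the full-graph loss.*

**Remark 4.2** Suppose the unit radius and unit bounds in Definition 3.1 are replaced by a constant $R$. Only the constants in (6) below change, so the upper bounds hold with factors depending on $R$ and $L$. This covers random walk normalized GCNs with bounded weights and features, smooth activations and a smooth loss.

### 4.3 Guideline for Batch Size

The worst-case pseudo precision rate is $\rho_{\rm var}=1/(c\,\mathsf V)$. To account for bias, we also consider $\rho_{\rm mse}=1/(c\,\mathsf M)$.

**Corollary 4.3** *If $G$ is $d$-regular and $m\le n/2$, then*
$$\rho_{\rm var}\asymp\frac1d,\qquad \mathsf B\asymp\min\Big\{1,\frac n{md}\Big\},\qquad \rho_{\rm mse}\asymp\frac1{d\,\big(1+\min\{m,\ (n/d)^2/m\}\big)}.$$

Worst-case variance therefore singles out no batch size. The scale $n/(d\delta)$ found by Hu et al. has a different meaning for the gradient: within this range and at fixed depth, it is necessary and sufficient for a small bias $\delta$. The expression for $\rho_{\rm mse}$ is smallest at $m=n/d$, and it returns to order $1/d$ only when $m$ reaches order $(n/d)^2$.

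**Corollary 4.4** *For every graph, $\eta(m)^2\lesssim\mathsf M(m)\lesssim\eta(m)$. If $d_H=n/\sum_vd_v^{-1}$ is the harmonic mean degree and $m\le n/2$, then*
$$\frac18\min\Big\{1,\frac n{m\bar d}\Big\}\le\eta(m)\le\frac n{m\,d_H}.$$

At fixed depth and along any sequence of graphs, the worst-case error thus tends to zero if and only if $\eta(m)\to0$. For a bias tolerance $\delta$, we suggest the smallest $m$ with $\eta(m)\le\delta$. This value depends only on the degree sequence, and any $m\ge n/(d_H\delta)$ meets the condition.

## 5 Examples

We give two examples in which irregular degrees change the conclusions.

**Hubs.** Let $n=k^2$ with $k$ large. Take a $k$-regular graph on $n-k$ ordinary nodes, and add $k$ hubs, each adjacent to exactly the ordinary nodes. Put $x_u=1$ on ordinary nodes and $x_u=0$ on hubs. Take $y_{vu}=x_u/d_v$ and $m=n/4$. All hypotheses of Hu et al. hold. For nonnegative messages, the variance bound in their equation (10) is at most a constant times
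$$\frac1{nm}\Bigg[\sum_u\Big(\sum_{v\in N(u)}\frac{y_{vu}}{d_v}\Big)^2+\sum_v\mu_v^2\Bigg]+\frac1{m^2}\sum_{v,u}\frac{y_{vu}^2}{d_v^2}. \tag{2}$$
Both (2) and the variance are quadratic in the messages, so we may multiply all messages by $2k$. They then lie in $[0,1]$. Since $c_u\le1$ on ordinary nodes and hubs send zero messages, (2) is $O(1/n)$.

However, $t_u=-(k-1)/4$ at each hub, so $\Phi=\Omega(k)$. Also $\max_uc_u=O(k)$ and $\sum_v1/d_v=O(k)$, so $\Gamma=O(k^2)$ and $\delta(m)=O(1/k)$. Proposition 4.1 gives $\operatorname{Var}\xi=\Omega(n^{-1/2})$. The earlier explicit bound therefore fails by a factor $\Omega(\sqrt n)$.

**Pendant nodes.** Attach one pendant node to each node of a clique of size $n/2$. Then $n/\bar d<4$, but $\eta(m)\ge1/2$ for all $m\le n/2$. The average degree rule suggests a constant batch size, while a small worst-case bias requires more than half of the graph.

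## 6 Conclusion

We determined the worst-case variance and bias of sampled GNN gradients on every graph, up to a polynomial in the depth. Random walk collisions govern the variance, and low-degree nodes govern the bias. We have not optimized the polynomial. The results concern uniform sampling and smooth mean aggregation, and do not cover ReLU gradients, importance sampling or cluster-based batches. They describe gradient error and make no claim about test accuracy.

## A Batch Size Analysis

We use the Efron–Stein inequality (Efron & Stein, 1981; Steele, 1986). Let $Z$ be a vector-valued function of independent Bernoulli($q$) bits, and let $D_\tau Z$ be its value with bit $\tau$ set to $1$ minus its value with that bit set to $0$. Then
$$\operatorname{Var}Z\le q(1-q)\sum_\tau\mathbf E\|D_\tau Z\|^2. \tag{3}$$

### A.1 The Two-Layer Estimator

**Lemma A.1** *Let $B\sim\mathrm{Bin}(d-1,q)$, $\lambda=qd$ and $Z=1/(B+1)$. For each integer $k\ge1$, the $L^k$ norm of $Z$ satisfies*
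$$\|Z\|_k\le k\min\{1,1/\lambda\},\qquad \|Z\|_k\le\frac1\lambda\Big(1+\frac{4k^3}\lambda\Big).$$
*Moreover, $\mathbf E(Z-1/\lambda)^2\le5/\lambda^3$.*

**Proof:** Shifting the binomial sum gives
$$\mathbf E\frac1{(B+1)\cdots(B+k)}=\frac{\mathbf P(\mathrm{Bin}(d+k-1,q)\ge k)}{q^k\,d(d+1)\cdots(d+k-1)}\le\lambda^{-k}.$$
The first bound follows from $B+i\le k(B+1)$ for $i\le k$, together with $Z\le1$. For the second, use $Z\le(B+k)^{-1}+kZ^2$ to get $\|Z\|_k\le1/\lambda+k\|Z\|_{2k}^2$. For the last, the inequality
$$Z^2\le\frac1{(B+1)(B+2)}+\frac3{(B+1)(B+2)(B+3)}$$
gives $\mathbf EZ^2\le\lambda^{-2}+3\lambda^{-3}$, while $\mathbf EZ=(1-(1-q)^d)/\lambda\ge\lambda^{-1}-\lambda^{-2}$. ∎

**Lemma A.2** *Let $y_1,\dots,y_d$ have mean $\mu$ and mean squared norm $s^2$. Let $S$ contain each index independently with probability $q$. Put $\lambda=qd$ and*
$$\chi=\operatorname*{Avg}_{u\in S}y_u,\qquad r=\chi-\mu-\frac1\lambda\sum_{u\in S}(y_u-\mu).$$
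*Then $\mathbf E\chi=(1-(1-q)^d)\mu$, and*
$$\mathbf E\|\chi-\mu\|^2\le\frac{4(1-q)s^2}\lambda,\qquad \mathbf E\|D_ur\|^2\le\frac{C(\|y_u\|^2+s^2)}{\lambda^3}.$$

**Proof:** Given $|S|=k\ge1$, the vector $\chi$ is the mean of a sample drawn without replacement. This gives the formula for $\mathbf E\chi$. It also gives a conditional mean squared error of at most $s^2(d-k)/(k(d-1))$, read as $0$ if $d=1$. For every $k\ge0$, the error is therefore at most $4s^2(d-k)/(d(k+1))$. The expectation of this bound is $4s^2(1-q)\mathbf EZ\le4s^2(1-q)/\lambda$.

Now let $B=|S\setminus\{u\}|$ and $Z=1/(B+1)$, and let $\chi^-$ be the average over $S\setminus\{u\}$. Then
$$D_ur=(y_u-\mu)(Z-1/\lambda)-(\chi^--\mu)Z.$$
Given $B=k\ge1$, the vector $\chi^-$ has mean $\mu-(y_u-\mu)/(d-1)$ and variance at most $2s^2/k$. Hence, including the case $B=0$,
$$\mathbf E\big[\|\chi^--\mu\|^2\mid B\big]\le2Z\big(2s^2+\|y_u-\mu\|^2\big).$$
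The bounds on $\mathbf E(Z-1/\lambda)^2$ and $\mathbf EZ^3$ in Lemma A.1 finish the proof. ∎

**Proof of Proposition 4.1:** Define the linear terms
$$\ell_0=\frac1m\sum_{v\in S_0}(\mu_v-\bar\mu),\qquad \ell_1=\frac1m\sum_{u\in S_1}t_u.$$
By independence, $\operatorname{Var}(\ell_0+\ell_1)=(1-q)\Phi/m$.

Let $r_v$ be the remainder in Lemma A.2 for $\chi_v$, and let $r_o$ be the remainder for $\operatorname{Avg}_{v\in S_0}\mu_v$. Put $e_v=\chi_v-\mu_v$ and $\alpha=1-(1-q)^n$. With bars denoting means over $V$, we have $\bar e=\ell_1+\bar r$. Therefore
$$\xi-\bar\mu-\ell_0-\ell_1=r_o+\Big(\operatorname*{Avg}_{v\in S_0}e_v-\alpha\bar e\Big)+\alpha\bar r-(1-\alpha)\ell_1 .$$
By the triangle inequality for standard deviations, it suffices to show that each of the four terms has variance at most $C(1-q)\Gamma/m^2$. Note that $\frac1n\sum_v\|\mu_v\|^2\le\sum_vs_v^2/d_v\le\Gamma$.

1. By (3) and Lemma A.2 with $\lambda=m$,
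$$\operatorname{Var}r_o\le Cq(1-q)m^{-3}\sum_v\|\mu_v\|^2\le C(1-q)\Gamma/m^2.$$

2. The second term has mean zero given $S_1$. Applying Lemma A.2 twice, its variance is at most
$$\frac{4(1-q)}{mn}\sum_v\mathbf E\|e_v\|^2\le\frac{16(1-q)}{m^2}\sum_v\frac{s_v^2}{d_v}.$$

3. By (3), Cauchy–Schwarz and Lemma A.2,
$$\operatorname{Var}\bar r\le\frac{q(1-q)}{n^2}\sum_uc_u\sum_{v\in N(u)}d_v\,\mathbf E\|D_ur_v\|^2\le\frac{C(1-q)\Gamma}{m^2}.$$

4. Cauchy–Schwarz gives $\|t_u\|^2\le c_u\sum_{v\in N(u)}\|y_{vu}-\mu_v\|^2/d_v$. Since $d_v\le n$, it follows that $\operatorname{Var}\ell_1\le2(1-q)\Gamma/m$. Finally, $(1-\alpha)^2\le e^{-2m}\le1/m$.

This proves the first claim. The second follows by squaring and multiplying by $2m\bar d$. ∎

### A.2 The Walk Through the Sample

Given the sets $S_j$, let $X_{-1}=o$ and choose $X_j$ uniformly from $N(X_{j-1})\cap S_j$, for $j=0,\dots,L$. If this set is empty, the walk dies: it moves to a state $\dagger$ and stays there. Put
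$$\pi_j(u)=\mathbf P(X_j=u\mid S_0,\dots,S_L),\qquad H(u)=\sum_{j=0}^L\mathbf E\pi_j(u),\qquad \nu(u)=\sum_{j=0}^L\nu_j(u).$$
Under graph-wise sampling, all steps depend on the same set. The next lemma shows that this dependence costs only a polynomial factor, at every node.

**Lemma A.3** *Under both schemes, $H(u)\asymp\nu(u)$ for all $u$. Consequently $\sum_uH(u)^2\asymp\kappa(m)/n$.*

**Proof:** Let $\Lambda=4T^4$. Call $v$ *heavy* if $\lambda_v\ge\Lambda$, and *light* otherwise. A path $\gamma=(v_0,\dots,v_k)$ has $0\le k\le L$ and may repeat nodes. Call it *good* if $v_1,\dots,v_{k-1}$ are heavy. Put
$$w(\gamma)=\frac1n\prod_{i<k}\min\{q,1/d_{v_i}\},\qquad \operatorname{rep}(\gamma)=k+1-|\{v_0,\dots,v_k\}|.$$
Fix $u$. Let $W$ be the sum of $q^{-\operatorname{rep}(\gamma)}w(\gamma)$ over good paths ending at $u$. Let $W_0$ be the part of this sum with $\operatorname{rep}(\gamma)=0$. Clearly $W_0\le\nu(u)$.

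*Step 1: $W\le2W_0$.* Charge a step out of $v$ the amount $\min\{q,1/d_v\}$, multiplied by $1/q$ if the step lands on a previously visited node. A path contributes $1/n$ times the product of its charges.

Given a good path with a repetition, let $t$ be the last index whose node occurred earlier, and let $s$ be the first index with $v_s=v_t$. There are no self-loops, so $t\ge s+2$. Deleting $v_{s+1},\dots,v_t$ leaves a good path $\gamma'$ ending at $u$. The retained steps keep their charges, because all steps after time $t$ land on new nodes.

Fix $\gamma',s,t$, and sum the product of the deleted charges over all possible deleted parts. The last deleted step leaves a heavy node for a prescribed node, so its charge is at most $1/\Lambda$. For any other step, the total charge over its destinations is at most $1$ if it leaves position $0$. Otherwise it leaves a heavy node, and the total is at most $1+L/\Lambda$. The sum is thus at most $(1+L/\Lambda)^L/\Lambda\le3/\Lambda$. There are at most $L^2$ pairs $(s,t)$, so
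$$W\le W_0+3L^2W/\Lambda\le W_0+W/2.$$

*Step 2: $\nu(u)\lesssim W$.* Since $\max\{1,\lambda_v\}\min\{q,1/d_v\}=q$, induction gives $\nu_s(v)\le\max\{1,\lambda_v\}/n$. This is at most $\Lambda/n$ for light $v$. Cut each path ending at $u$ at its last light interior position $s$, taking $s=0$ if there is none. The part after the cut is good. Summing over the parts before the cut gives $\nu(u)\le T\Lambda W$.

*Step 3: $W_0\lesssim H(u)$.* Let $\gamma$ be good and without repetitions. Under either scheme, the event that $v_i\in S_i$ for all $i$ has probability $q^{k+1}$. Given this event, $|S_0|$ has mean at most $m+T$, and $|N(v_i)\cap S_{i+1}|$ has mean at most $\lambda_{v_i}+T$. A product of reciprocals is convex on the positive orthant, so Jensen's inequality gives
$$\mathbf P\big((X_0,\dots,X_k)=\gamma\big)\ge\frac q{m+T}\prod_{i<k}\frac q{\lambda_{v_i}+T}\ge\frac{w(\gamma)}{12T^2}.$$
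In the last inequality, the initial factor and the factor for $v_0$ each lose at most $2T$, and each heavy node loses at most $1+1/T$. Now sum over $\gamma$.

*Step 4: the upper bound on $H$.* Under layer-wise sampling, the averaged walk moves from $v$ to a given neighbor with probability $(1-(1-q)^{d_v})/d_v\le\min\{q,1/d_v\}$. Since $\mathbf E\pi_0\le\nu_0$, we get $H\le\nu$.

For graph-wise sampling, let $K_v=|N(v)\cap S|$. Every $v\in S$ with $K_v\ge1$ satisfies
$$\pi_s(v)\le K_v/|S|\qquad\text{for all }s. \tag{4}$$
This holds for $s=0$, and it is preserved by the recursion $\pi_{s+1}(v)=\sum_{v'\in N(v)\cap S}\pi_s(v')/K_{v'}$.

Cut paths as in Step 2. A good path $\gamma$ with $k\ge1$, started at time $s$, contributes
$$q^{k+1-\operatorname{rep}(\gamma)}\ \mathbf E\Big[\frac{\pi_s(v_0)}{K_{v_0}}\prod_{i=1}^{k-1}\frac1{K_{v_i}}\ \Big|\ \gamma\subseteq S\Big]. \tag{5}$$
If $s=0$, the first fraction equals $1/(|S|K_{v_0})$. If $s\ge1$, then $v_0$ is light, and (4) bounds that fraction by $\Lambda\min\{1,1/\lambda_{v_0}\}/|S|$.

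Under the conditioning, each $K_{v_i}$ stochastically dominates $1+\mathrm{Bin}(d_{v_i}-1,q)$, and $|S|$ dominates $1+\mathrm{Bin}(n-1,q)$. Lemma A.1 bounds the conditional $L^T$ norms:
$$\big\|1/|S|\big\|_T\le\frac Tm,\qquad \|1/K_{v_0}\|_T\le T\min\{1,1/\lambda_{v_0}\},\qquad \|1/K_{v_i}\|_T\le\frac{1+1/T}{\lambda_{v_i}}\quad(0<i<k).$$
There are at most $T$ factors. By Hölder's inequality, (5) is at most $3T\Lambda\,q^{-\operatorname{rep}(\gamma)}w(\gamma)$. Summing over $s$ and $\gamma$, and using $\mathbf E\pi_0(u)\le1/n\le W$, gives $H(u)\lesssim W$.

The four steps prove $H\asymp\nu$. Finally, $\kappa/n\le\|\nu\|^2\le T\kappa/n$. ∎

### A.3 Variance of the Gradient

We propagate each state together with its Jacobian $J=\partial_\theta z$. The pairs $\hat a^j_v=(z^j_v,J^j_v)$ satisfy recursion (1) with the maps
$$F^j_{vu}(z,J)=\big(f^j_{vu},\ \partial_\theta f^j_{vu}+\partial_zf^j_{vu}\,J\big).$$
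Use the norm $\|(z,J)\|_*^2=\|z\|^2+T^{-4}\|J\|_{\rm op}^2$. For $-1\le j\le L$, the set $\mathcal D_j=\{\|z\|\le1,\ \|J\|_{\rm op}\le L-j\}$ is convex and contains $0$. Each $F=F^j_{vu}$ maps $\mathcal D_j$ into $\mathcal D_{j-1}$.

At a point of $\mathcal D_j$ and in a direction $(h,U)$, the two components of $DF$ have norms at most $\|h\|$ and $T\|h\|+\|U\|$. Those of $D^2F$ have norms at most $\|h\|^2$ and $T\|h\|^2+2\|h\|\|U\|$. Hence, on $\mathcal D_j$ and for every direction $b$,
$$\|F\|_*\le2,\qquad \|DF[b]\|_*\le(1+1/T)\|b\|_*,\qquad \|D^2F[b,b]\|_*\le3\|b\|_*^2. \tag{6}$$

A *site* is a pair $(j,u)$ under layer-wise sampling and a node $u$ under graph-wise sampling. The sample is a configuration $\omega$ of independent bits indexed by sites, and a site is *open* if its bit is $1$. Let $h_\omega(\tau)$ be the conditional probability that the walk visits site $\tau$, and put $h(\tau)=\mathbf Eh_\omega(\tau)$.

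We realize each step of the walk by *probing*. The walk inspects the neighbors of its current node in an independent uniformly random order, and moves to the first one whose site is open.

**Proof of Proposition 4.2, variance:** We first bound the effect of closing an open site $\tau$. Mark the states after this change with primes. Consider an average over a set $A$ that loses an element $u$. Its new value $a'$ satisfies
$$a'=\frac1{|A|}\Big(a'+\sum_{v\in A\setminus\{u\}}F_v(\hat a'_v)\Big),$$
even if $A=\{u\}$. By (6), this average changes by at most
$$\frac1{|A|}\Big(4+(1+1/T)\sum_{v\in A\setminus\{u\}}\|\hat a_v-\hat a'_v\|_*\Big).$$
An average that loses no element changes by at most $1+1/T$ times the mean change of its inputs. Apart from the factors $4$ and $1+1/T$, these are the recursions for the probability of hitting $\tau$. Induction over the layers gives $\|D_\tau\hat g\|\le12T^2h_\omega(\tau)$ whenever $\tau$ is open.

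Since $D_\tau\hat g$ does not depend on $\omega_\tau$, inequality (3) yields
$$\operatorname{Var}\hat g\le(1-q)\sum_\tau\mathbf E\big[\omega_\tau\|D_\tau\hat g\|^2\big]\lesssim(1-q)\,\mathbf E\sum_\tau h_\omega(\tau)^2\le(1-q)\,T\,p_{\rm meet}. \tag{7}$$
Here $p_{\rm meet}$ is the probability that two conditionally independent walks in the same sample visit a common site. The last inequality holds because they share at most $T$ sites.

To bound $p_{\rm meet}$, note that a site is visited exactly when it is probed and open. Whether it is ever probed does not depend on its own bit. It is therefore probed with probability $h(\tau)/q$.

Run two independent walks in independent configurations $\omega$ and $\omega'$. Call a site a *conflict* if both walks probe it and it is open in at least one configuration. The probability that a conflict exists is at most $\sum_\tau2q\,(h(\tau)/q)^2$.

Let $\omega''$ equal $\omega$ on the sites probed by the first walk, and $\omega'$ elsewhere. This resamples only unread bits, so $\omega''$ has the law of $\omega$ and is independent of the probing orders. The first walk is unchanged in $\omega''$. If there is no conflict, the second is also unchanged, and the two visit no common site. By Lemma A.3,
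$$p_{\rm meet}\le\frac2q\sum_\tau h(\tau)^2\le\frac2q\sum_uH(u)^2\lesssim\frac{\kappa(m)}m .$$
Together with (7), this proves the upper bound.

For the lower bound, Lemma A.3 provides a layer $j$ with $\sum_u(\mathbf E\pi_j(u))^2\gtrsim\kappa/n$. Take a scalar parameter, currently $\theta=0$, and signs $\epsilon_u$. Set $f^j_{vu}=\theta\epsilon_u$, $f^i=z$ for $i<j$, and $f^i=0$ for $i>j$. This network is admissible, and $\hat g=\sum_u\epsilon_u\pi_j(u)$.

Since $\pi_j(u)$ vanishes unless $u\in S_j$, Cauchy–Schwarz gives $(\mathbf E\pi_j(u))^2\le q\,\mathbf E\pi_j(u)^2$. The average of $\operatorname{Var}\hat g$ over uniform signs is therefore
$$\sum_u\operatorname{Var}\pi_j(u)\ge\frac{1-q}q\sum_u(\mathbf E\pi_j(u))^2\gtrsim\frac{(1-q)\kappa(m)}m .$$
Some choice of signs attains at least this value. ∎

### A.4 Bias of the Gradient

Let $Y_{-1}=o,Y_0,Y_1,\dots$ be the walk when all $S_j=V$. It is the simple random walk with a uniform start. Put $\beta_o=(1-q)/m$, and note that $\beta_o\le\beta_v$ for all $v$.

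**Lemma A.4** *For every $j\ge-1$, $\mathbf E\beta_{Y_j}\le\eta(m)$.*

**Proof:** The case $j=-1$ was just noted. For $j\ge0$, let $P$ be the transition matrix. The matrix $d_v(P^j)_{vu}$ is symmetric, so
$$\mathbf E\beta_{Y_j}-\eta=\frac1{2n}\sum_{v,u}d_v(P^j)_{vu}\Big(\frac1{d_v}-\frac1{d_u}\Big)(\beta_u-\beta_v).$$
Each term is nonpositive, because $\beta_v$ is a nonincreasing function of $d_v$. ∎

Let $X_j'$ be a second, conditionally independent draw of step $j$ from $X_{j-1}$, in the same sample. Define $Y_j'$ in the same way.

**Lemma A.5** *Under both schemes and for $0\le j\le L$, the total variation distance between $(X_0,\dots,X_j,X_j')$ and $(Y_0,\dots,Y_j,Y_j')$ is at most $(T+1)(2T+1)\eta(m)$.*

**Proof:** Consider a *fresh* process, in which each probe is answered by a new independent Bernoulli($q$) bit. The true process can be generated from the same orders and bits, by repeating the earlier answer whenever a site is probed again. The two processes agree unless the fresh one accepts some node in one step and rejects it in another.

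We can generate the fresh process from the forked walk $Y$. For a step from $v$ to $u$, draw an independent $R$ with $\mathbf P(R=k)=q(1-q)^k$ for $k\ge0$. If $R\ge d_v$, the step dies. Otherwise it rejects a uniformly random list of $R$ distinct elements of $N(v)\setminus\{u\}$, and then accepts $u$.

Condition on the forked walk $Y$. This step dies with probability $(1-q)^{d_v}$, which is at most $\beta_v$ because $qd_v(1-q)^{d_v-1}\le1$. If $d_v=1$, a surviving step rejects nothing. If $d_v\ge2$, the step survives and rejects a specified node with probability at most
$$\min\Big\{1,\frac{1-q}{q(d_v-1)}\Big\}\le2\beta_v.$$
There are at most $T$ other steps. So the step dies, or rejects the destination of another step, with probability at most $(2T+1)\beta_v$. If none of these events occurs, all three processes agree. Sum over the at most $T+1$ steps and apply Lemma A.4. ∎

**Proof of Proposition 4.2, bias:** Restricting $\theta$ to a line in a unit direction preserves admissibility. For the upper bound we may thus assume that $\theta$ is scalar, so that $\|\cdot\|_*$ comes from an inner product.

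Let $a_v^j$ be the full-graph value of $\hat a_v^j$. States and maps with an index $\dagger$ are taken to be zero. Put
$$F_j=F^j_{X_{j-1}X_j},\qquad \Delta_j=\hat a^j_{X_j}-a^j_{X_j},\qquad \zeta_j=F_j(a^j_{X_j})-a^{j-1}_{X_{j-1}}.$$
Then $\Delta_L=0$ and $\|\zeta_j\|_*\le4$. Let $\mathcal F_j$ be generated by the sample and $X_0,\dots,X_{j-1}$. The recursion for the states gives
$$\Delta_{j-1}=\mathbf E\big[\zeta_j+F_j(\hat a^j_{X_j})-F_j(a^j_{X_j})\ \big|\ \mathcal F_j\big]. \tag{8}$$
The vector $\zeta_j$ is a deterministic function of $(X_{j-1},X_j)$. The same function of $(Y_{j-1},Y_j)$ has mean zero given $Y_0,\dots,Y_{j-1}$.

*Second moments.* Define $\zeta_j'$ using $X_j'$ in place of $X_j$. By Lemma A.5,
$$\mathbf E\big\|\mathbf E[\zeta_j\mid\mathcal F_j]\big\|_*^2=\mathbf E\langle\zeta_j,\zeta_j'\rangle_*\lesssim\eta,$$
because the inner product is bounded and has mean zero for the forked walk $Y$. By (6), (8) and the inequalities of Minkowski and Jensen,
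$$(\mathbf E\|\Delta_{j-1}\|_*^2)^{1/2}\le\big(\mathbf E\|\mathbf E[\zeta_j\mid\mathcal F_j]\|_*^2\big)^{1/2}+(1+1/T)(\mathbf E\|\Delta_j\|_*^2)^{1/2}.$$
Iterating from $j=L$ shows that $\mathbf E\|\Delta_j\|_*^2\lesssim\eta$ for all $j$.

*First moments.* Put $M_0=I$ and $M_{j+1}=M_j\,DF_j(a^j_{X_j})$. The operator $M_j$ is a deterministic function of $X_0,\dots,X_{j-1}$, and its norm is at most $3$. Multiply (8) by $M_j$ and take expectations. Taylor's formula and (6) give
$$\big\|\mathbf E[M_j\Delta_{j-1}]-\mathbf E[M_{j+1}\Delta_j]\big\|_*\le\|\mathbf E[M_j\zeta_j]\|_*+\tfrac92\,\mathbf E\|\Delta_j\|_*^2\lesssim\eta.$$
Here we used Lemma A.5 again: $M_j\zeta_j$ is a bounded function of the path, with mean zero under $Y$. Summing over $j=0,\dots,L$ gives $\|\mathbf E\Delta_{-1}\|_*\lesssim\eta$. The second component of $\Delta_{-1}$ is $\hat g-g$, so $\|\mathbf E\hat g-g\|\lesssim\eta$.

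*Lower bound.* Take features $x_u\in\{0,1\}$ and labels $\mu_v=\operatorname{Avg}_{u\in N(v)}x_u$. Set $f^1_{vu}=x_u$, $f^j=0$ for $j>1$, and
$$f^0_{ov}(\theta,z)=\tfrac18(\theta_1z+\theta_2-\mu_v)^2.$$
At $\theta=(1,0)$ this network is admissible, its full-graph loss is zero, and $g=0$. Write $\chi_v=\operatorname{Avg}_{u\in N(v)\cap S_1}x_u$ and $K_v=|N(v)\cap S_1|$. Then
$$\hat g_1-\hat g_2=\tfrac14\operatorname*{Avg}_{v\in S_0}(\chi_v-\mu_v)(\chi_v-1).$$
Fix the sample and average over uniformly random features. The product $(\chi_v-\mu_v)(\chi_v-1)$ has mean $\frac14(1/K_v-1/d_v)$ if $K_v\ge1$, and mean $\frac12$ if $K_v=0$. In both cases the mean is at least
$$\frac1{4d_v}\sum_{u\in N(v)}\frac{\mathbf 1_{u\notin S_1}}{K_v+1}.$$
Under either scheme, conditioning on $\{v\in S_0,\ u\notin S_1\}$ and applying Jensen's inequality gives
$$\mathbf E\frac{\mathbf 1_{v\in S_0}\mathbf 1_{u\notin S_1}}{|S_0|(K_v+1)}\ge\frac{q(1-q)}{(1+m)(1-q+qd_v)}\ge\frac{\beta_v}{4n}.$$
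Hence $\mathbf E(\hat g_1-\hat g_2)\ge\eta/64$ for some choice of features, and $\mathsf B\ge\eta/(64\sqrt2)$.

The claim for $\mathsf M$ follows from $\max\{\mathsf V,\mathsf B^2\}\le\mathsf M\le\mathsf V+\mathsf B^2$. ∎

### A.5 The Guidelines

**Proof of Corollary 4.3:** On a $d$-regular graph, $\nu_j=\min\{1,qd\}^j\nu_0$, so $1\le\kappa\le T$. For $q\le1/2$, the deficit $\eta$ is within a factor $2$ of $\min\{1,n/(md)\}$. Substitute these into Proposition 4.2, with $c=Tmd$. ∎

**Proof of Corollary 4.4:** We show that $\frac{1-q}q\|\nu_j\|^2\le\eta$ for each $j$. For $j=0$, the left side equals $\beta_o$. For $j\ge1$, row $v$ of $Q$ has squared norm at most $\min\{q,1/d_v\}$, and $\nu_{j-1}$ is dominated by the law of $Y_{j-1}$. Convexity and Lemma A.4 give
$$\frac{1-q}q\|\nu_j\|^2\le\sum_v\nu_{j-1}(v)\beta_v\le\eta.$$
Thus $(1-q)\kappa/m\le T\eta$. Since $\eta\le1$, Proposition 4.2 yields $\eta^2\lesssim\mathsf M\lesssim\eta$.

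The upper bound on $\eta$ follows from $\beta_v\le n/(md_v)$. For the lower bound, at least half of the nodes have $d_v\le2\bar d$. When $m\le n/2$, each of them has $\beta_v\ge\min\{1,n/(4m\bar d)\}$. ∎
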